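# Calmness of Scalarly Differentiable Constraint Systems: the Limits of Dual Conditions

Claude

*Autonomous unpublished manuscript*

Calmness conditions based on scalarized exhausters test a mapping only through its compositions with linear functionals. We show that such tests can fail even when every exhauster is a single gradient. On every separable Banach space containing a copy of $\mathrm C[0,1]$ we construct a Lipschitz, everywhere weakly Gâteaux differentiable self-mapping whose derivatives have uniformly bounded linear right inverses. Nevertheless its range is nowhere dense and its inverse is nowhere calm. We also obtain an inequality system on $\mathrm C[0,1]$ whose weak derivatives satisfy the Mangasarian–Fromovitz condition uniformly, and which is not calm. On the other hand, if a weakly differentiable mapping has scalarizations of class $\mathrm C^1$, then the open mapping theorem and a locally uniform calmness condition for convex constraint sets hold in all Banach spaces.

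*Keywords:* Calmness, scalarized exhausters, weak Gâteaux derivative, dual Banach constant, open mapping theorem

*Mathematics Subject Classification:* Primary 49J52; Secondary 46G05, 47J07, 49J53, 90C34

## 1. Introduction

The stability theory of constraint systems rests on the principle that a mapping inherits quantitative solvability from its linear approximations. Little regularity is needed for this. By a theorem of Ekeland [8, Theorem 2], a continuous Gâteaux differentiable mapping between Banach spaces is open at a linear rate as soon as its derivatives have uniformly bounded right inverses. Nonsmooth analysis often goes one step further and differentiates only the scalarizations $y^*\circ g$ of a mapping $g$. This paper asks whether the principle survives that step.

Let $\mathbb X,\mathbb Y$ be real Banach spaces, $P$ a metric space, $C\subset\mathbb Y$ a nonempty closed set and $f:P\times\mathbb X\to\mathbb Y$. The constraint system

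$$(\mathcal{CS})\qquad f(p,x)\in C$$

has the solution mapping $S(p)=\{x: f(p,x)\in C\}$. Write $\mathrm B(x,r)$ for closed balls and $d_C$ for the distance from $C$. The mapping $S$ is *calm* at $(\bar p,\bar x)$, where $\bar x\in S(\bar p)$, if for some $\ell,\delta>0$

$$\operatorname{dist}(x,S(\bar p))\le \ell\, d(p,\bar p),\qquad \forall p\in \mathrm B(\bar p,\delta),\ \forall x\in S(p)\cap\mathrm B(\bar x,\delta).$$

The infimum of such $\ell$ is denoted by $\operatorname{clm}S(\bar p,\bar x)$.

Uderzo [15] formulates calmness conditions through exhausters of the Hadamard derivatives of $y^*\circ f(\bar p,\cdot)$. His Theorem 4.1 concerns Hilbert range spaces, while his Theorem 4.4 is stated for convex $C$ in arbitrary Banach spaces. His Remark 4.3 interprets these conditions as nonlinear versions of the positivity of the dual Banach constant $\inf_{\|y^*\|=1}\|A^*y^*\|$ of an operator $A$.

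The most favourable case for this approach occurs when the exhausters at $x$ reduce to single gradients $A^*y^*$. Then $A$ is a weak Gâteaux derivative, and we call the mapping *scalarly differentiable*.

The closest positive results known to us are due to Jaramillo, Lajara and Madiedo. Their open mapping theorem [11, Theorem 3.1] applies to pseudo-Jacobians, which include weak Gâteaux derivatives, under an additional chain rule condition. They verify this condition for Gâteaux differentiable mappings, and under smoothness assumptions on the norm of $\mathbb Y$, among them weak Hadamard smoothness. On the negative side, Fabian and Mordukhovich [9] showed that basic principles of Fréchet normal calculus fail in every non-Asplund space. That does not decide our question, since the open mapping theorem for scalarly differentiable Lipschitz mappings is true for the non-Asplund range spaces $\ell_1$ and $L_1[0,1]$ (Remark 4.4).

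We prove that it is false for $\mathrm C[0,1]$. On each separable space containing $\mathrm C[0,1]$, Theorem 4.2 gives a scalarly differentiable Lipschitz mapping with uniformly right invertible derivatives, nowhere dense range and nowhere calm inverse. Hence Ekeland's theorem does not extend to weak derivatives, and the chain rule condition of [11] cannot be omitted. Theorem 4.1 gives a corresponding example for inequalities.

These examples necessarily have discontinuous scalarized gradients. If those gradients are norm continuous, no assumption on the spaces is needed for openness (Corollary 2.5), or for calmness with convex $C$ under a locally uniform version of the condition in [15] (Theorem 2.4).

The construction has three steps.

*Step 1:* we build a Gâteaux differentiable function $\varphi$ that increases at a linear rate along a Lipschitz field of displacements which are weakly negligible to first order.

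*Step 2:* we fold a Banach space into $\{\varphi\ge0\}$, using this field to hide the crease from every linear functional.

*Step 3:* we take a $c_0$-sum of such folds, so that the defect occurs at every point.

Section 2 contains the definitions and the positive results. Section 3 carries out the first two steps. The examples are stated and discussed in Section 4.

## 2. A calmness condition in general Banach spaces

**Definition 2.1.** A mapping $g$ from an open subset of $\mathbb X$ into $\mathbb Y$ is *scalarly differentiable* if at each point $x$ there is a bounded linear operator $\mathrm Dg(x):\mathbb X\to\mathbb Y$ such that

$$\frac{g(x+tu)-g(x)}{t}\longrightarrow \mathrm Dg(x)u\quad\text{weakly as }t\downarrow0,\qquad\forall u\in\mathbb X.$$

It is *scalarly $\mathrm C^1$* if, in addition, $x\mapsto \mathrm Dg(x)^*y^*$ is norm continuous for every $y^*\in\mathbb Y^*$.

If $g$ is locally Lipschitz and scalarly differentiable, each $y^*\circ g$ is Hadamard differentiable. Thus $\{\{\mathrm Dg(x)^*y^*\}\}$ is both a lower and an upper scalarized exhauster in the sense of [15], and its "norm" is $\|\mathrm Dg(x)^*y^*\|$.

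By the uniform boundedness principle, a scalarly $\mathrm C^1$ mapping has locally bounded derivatives, so it is locally Lipschitz. It need not be Gâteaux differentiable. An example is the curve $t\mapsto(2^{-n}\beta(2^nt))_n$ in $\ell_2$, where $\beta\neq0$ is smooth and supported in $(1,2)$.

For convex $C$, set $\mathcal U(y,\eta)=\bigcup_{y'\in\mathrm B(y,\eta)}\partial d_C(y')$ and

$$\mathrm c(g,\bar x)=\lim_{\epsilon\to0^+}\inf\big\{\|\mathrm Dg(x)^*y^*\|:\ x\in\mathrm B(\bar x,\epsilon),\ g(x)\notin C,\ y^*\in\mathcal U\big(g(x),\epsilon\, d_C(g(x))\big)\big\}.$$

The constant $\mathrm c^\uparrow(g,\bar x)$ of [15, Theorem 4.4] lets $\eta\to0^+$ separately at each $x$. Therefore

$$\mathrm c(g,\bar x)\le \mathrm c^\uparrow(g,\bar x).\tag{1}$$

The next lemma turns weak smallness of remainders into norm smallness of their averages. Its proof adapts ideas from Pták's lemma [14] and from the ordinal analysis of weakly null sequences in [2].

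**Lemma 2.2.** *Let $g$ be scalarly $\mathrm C^1$ on an open set containing $\mathrm B(x_0,T)$, with $\|\mathrm Dg\|\le L$ on this ball. Let $u:\mathrm B(x_0,T)\to\mathrm B(0,1)$ be any mapping. For every $\epsilon>0$ there are $t_1,\dots,t_n>0$ with sum $T$ such that the points $x_i=x_{i-1}+t_iu(x_{i-1})$ satisfy*

$$\Big\|g(x_n)-g(x_0)-\sum_{i=1}^nt_i\,\mathrm Dg(x_{i-1})u(x_{i-1})\Big\|\le(1+2L)\epsilon T.$$

**Proof.** Call *chain* a finite, possibly empty, sequence $a=(t_1,\dots,t_n)$ of positive numbers with sum $|a|\le T$. A nonempty chain determines points $x_i$ as above and a last remainder

$$R(a)=\frac{g(x_n)-g(x_{n-1})}{t_n}-\mathrm Dg(x_{n-1})u(x_{n-1}),\qquad\|R(a)\|\le2L.$$

All functionals below lie in the dual unit ball. Say that $y^*$ *detects* $a$, or its last step, if $\langle y^*,R(a)\rangle\ge\epsilon$.

Let $\mathcal T$ consist of the finite sequences of nonempty chains, each properly extending the preceding one, whose members are all detected by one functional. The empty sequence is included. We claim that the tree $\mathcal T$ has no infinite branch. Otherwise, by weak* compactness, one $y^*$ would detect infinitely many steps of an infinite sequence $(t_n)$ with $\sum t_n\le T$. The corresponding points $x_n$ converge in $\mathrm B(x_0,T)$. By the mean value theorem, for some $x_n'\in[x_{n-1},x_n]$,

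$$|\langle y^*,R(t_1,\dots,t_n)\rangle|\le\|\mathrm Dg(x_n')^*y^*-\mathrm Dg(x_{n-1})^*y^*\|\longrightarrow0,$$

a contradiction.

Hence $\mathcal T$ has an ordinal rank function which decreases strictly under proper extension. Let $\operatorname{rk}(y^*,a)$ be the rank of the sequence of all initial segments of $a$ detected by $y^*$. This ordinal does not increase when $a$ is extended, and it drops at every detected step. For fixed $a$ it takes only finitely many values. We prove the following by transfinite induction.

$(P_\alpha)$ *For every chain $a$, every $0<\tau\le T-|a|$ and every $\delta>0$, one can extend $a$ by steps of total length $\tau$ so that each $y^*$ with $\operatorname{rk}(y^*,a)\le\alpha$ detects new steps of total length at most $\delta$.*

Assume $(P_\beta)$ for all $\beta<\alpha$, and choose $m$ with $\tau/m\le\delta/2$. We append $m$ blocks of steps, each of total length $\tau/m$. Let $a'$ be the chain built so far. If some values of $\operatorname{rk}(\cdot,a')$ are below $\alpha$, let $\beta$ be the largest of them, and obtain the next block from $(P_\beta)$ with tolerance $\delta/(2m)$. Otherwise let the block be a single step.

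Suppose that $\operatorname{rk}(y^*,a)\le\alpha$. The first block in which $y^*$ detects a step contributes at most $\delta/2$. After it the rank is below $\alpha$, so each later block contributes at most $\delta/(2m)$. This proves $(P_\alpha)$.

Apply $(P_\alpha)$ to the empty chain, with $\tau=T$, $\delta=\epsilon T$ and $\alpha$ the rank of the empty sequence. Every $y^*$ then satisfies $\sum_i t_i\langle y^*,R(t_1,\dots,t_i)\rangle\le\epsilon T+2L\epsilon T$, as required. □

The strong slope of a real function $\phi$ is $|\nabla\phi|(x_0)=\limsup_{x\to x_0}(\phi(x_0)-\phi(x))^+/\|x-x_0\|$.

**Lemma 2.3.** *Let $C$ be closed and convex, let $g$ be scalarly $\mathrm C^1$ near $x_0$, and let $\gamma,\eta>0$. If $\|\mathrm Dg(x)^*y^*\|\ge\gamma$ for all $x$ near $x_0$ and all $y^*\in\mathcal U(g(x_0),\eta)$, then $|\nabla(d_C\circ g)|(x_0)\ge\gamma$.*

**Proof.** Work in a ball about $x_0$ on which the hypothesis holds and $\|\mathrm Dg\|\le L$. Fix $\gamma'\in(0,\gamma)$ and $\delta>0$ with $\gamma-L\delta/\eta>\gamma'$. Let $K$ be the $\delta$-subdifferential of $d_C$ at $g(x_0)$. It is a weak* compact convex subset of the dual unit ball.

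By the Brøndsted–Rockafellar theorem [5], each element of $K$ is within $\delta/\eta$ of $\mathcal U(g(x_0),\eta)$. Thus $\mathrm Dg(x)^*K$ misses the closed ball of radius $\gamma'$ in $\mathbb X^*$. Weak* separation gives a unit vector $u(x)$ with

$$\langle y^*,\mathrm Dg(x)u(x)\rangle\le-\gamma',\qquad\forall y^*\in K.$$

Let $\gamma''\in(0,\gamma')$. For each small $T>0$, Lemma 2.2 provides $x\in\mathrm B(x_0,T)$ with $\langle y^*,g(x)-g(x_0)\rangle\le-\gamma''T$ for all $y^*\in K$. If $2LT\le\delta$, any $y^*\in\partial d_C(g(x))$ belongs to $K$, whence

$$d_C(g(x))-d_C(g(x_0))\le\langle y^*,g(x)-g(x_0)\rangle\le-\gamma''T.$$

So the slope is at least $\gamma''$, which can be taken arbitrarily close to $\gamma$. □

**Theorem 2.4.** *Consider $(\mathcal{CS})$ with $\bar x\in S(\bar p)$, and put $g=f(\bar p,\cdot)$. Suppose that:*

- $(h_1)$ *$C$ is closed and convex;*
- $(h_2)$ *$g$ is scalarly $\mathrm C^1$ near $\bar x$;*
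- $(h_3)$ *$\|f(p,x)-f(\bar p,x)\|\le\ell\,d(p,\bar p)$ for $(p,x)$ near $(\bar p,\bar x)$;*
- $(h_4)$ *$\mathrm c(g,\bar x)>0$.*

*Then $S$ is calm at $(\bar p,\bar x)$, and $\operatorname{clm}S(\bar p,\bar x)\le\ell/\mathrm c(g,\bar x)$.*

**Proof.** Given $0<\gamma<\mathrm c(g,\bar x)$, take a small $\epsilon$ for which the infimum defining $\mathrm c$ exceeds $\gamma$. Let $\|x_0-\bar x\|<\epsilon$ with $g(x_0)\notin C$, and put $\eta=\epsilon\,d_C(g(x_0))/2$. For $x$ near $x_0$ we have $\mathrm B(g(x_0),\eta)\subset\mathrm B(g(x),\epsilon\,d_C(g(x)))$. Lemma 2.3 gives $|\nabla(d_C\circ g)|(x_0)\ge\gamma$.

By [15, Theorem 2.1], this bound at all infeasible points near $\bar x$, together with $(h_3)$ and the continuity of $g$, gives calmness with modulus at most $\ell/\gamma$. □

**Corollary 2.5.** *Let $g$ be scalarly $\mathrm C^1$ on an open set containing $\mathrm B(x_0,\rho)$. Suppose that $\|\mathrm Dg(x)^*y^*\|\ge\gamma\|y^*\|$ on this ball for all $y^*$, where $\gamma>0$. Then $g(\mathrm B(x_0,\rho))\supset\operatorname{int}\mathrm B(g(x_0),\gamma\rho)$.*

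**Proof.** Let $\|y-g(x_0)\|<\gamma'\rho$ with $\gamma'<\gamma$. Ekeland's variational principle gives an interior point $x$ of the ball at which $\|g(\cdot)-y\|$ has slope at most $\gamma'$. If $g(x)\ne y$, this contradicts Lemma 2.3 with $C=\{y\}$. □

**Remark 2.6.** As printed, [15, Theorem 4.4] fails for an elementary reason: the descent direction in its proof depends on $y^*$. Take $\mathbb X=\mathbb Y=\mathbb R^2$ with the maximum norm, $C=\mathbb R^2_-$ and

$$f(p,(a,b))=\big(\min\{a,3a\}+b^2-p,\ \min\{-a,-3a\}+b^2-p\big).$$

At every point, each convex combination of the maximal components has derivative at most $-1$ in one of the directions $(\pm1,0)$. Hence $\mathrm c^\uparrow\ge1$. Yet $S(p)=\{|a|+b^2\le p\}$ is not calm at the origin.

The examples of Section 4 are of a different nature. In them, at each point, one direction serves all the multipliers at once.

## 3. Tools for the construction

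Put $\Delta=\{0,1\}^{\mathbb N}$ and $\mathbb E=\mathrm C(\Delta)$, with the pointwise order and the constant function $\mathbf 1$. The space $\mathbb E$ is isomorphic to $\mathrm C[0,1]$, to $\mathbb E\times\mathbb R$, to $\mathbb E\times\mathbb E$ and to $c_0(\mathbb E)$; see [1, Chapter 4].

Call a mapping *G-smooth* if it is locally Lipschitz and Gâteaux differentiable in the usual norm sense. Such mappings are Hadamard differentiable, so they obey the chain rule. Fix a $\mathrm C^\infty$ function $\vartheta:\mathbb R\to[0,1]$ which equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$.

### 3.1. A field of weakly negligible displacements

We use the following known smoothing device; see [12].

**Lemma 3.1.** *Let $(v_i)$ have dense span in $\mathbb E$, with $\sum\|v_i\|<\infty$. Let $\nu$ be the law of $\sum\tau_iv_i$, where the $\tau_i$ are independent and have a $\mathrm C^\infty$ density supported in $[-1,1]$. If $\phi$ is a Lipschitz mapping from $\mathbb E$ into a Banach space and $t>0$, then $y\mapsto\int\phi(y+t\zeta)\,d\nu(\zeta)$ is G-smooth and satisfies the same Lipschitz bound.*

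**Proof.** The Lipschitz bound is clear. In the directions $v_1,\dots,v_n$ the average is a convolution with a smooth kernel. So at each point the directional derivative exists and is linear on $\operatorname{span}\{v_i\}$. The difference quotients are uniformly Lipschitz in the direction, so both properties extend to all of $\mathbb E$. □

Convex functions with points of Gâteaux differentiability that are not points of weak Hadamard differentiability are studied in [3]. We need this behaviour at every point and every scale, with witnesses that depend smoothly on both.

**Lemma 3.2.** *There are Lipschitz G-smooth mappings $\varphi:\mathbb E\to\mathbb R$ and $J:\mathbb E\times(0,\infty)\to\mathbb E$ such that, for all $y,h\in\mathbb E$:*

- $(a_1)$ *$\varphi$ is nondecreasing, $\varphi(0)=0$, and $\varphi(y+s\mathbf 1)=\varphi(y)+s$ for $s\in\mathbb R$;*
- $(a_2)$ *$0\le J(y,r)\le192\,r\mathbf 1$ and $\varphi(y+J(y,r))\ge\varphi(y)+2r$ for $r>0$;*
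- $(a_3)$ *$J(y+rh,r)/r\to0$ weakly as $r\downarrow0$.*

Note that $(a_1)$ makes $\varphi$ 1-Lipschitz and gives $\varphi(y)\le\max y$.

**Proof.** *The function.* Partition $\mathbb N$ into infinite sets $N_k$, $k\in\mathbb Z$, and put $\lambda_n=2^{-k}$ for $n\in N_k$. Let $\omega^n$ be obtained from $\omega\in\Delta$ by switching its $n$-th coordinate, and set

$$\operatorname{osc}_n(y)=\max_{\omega}|y(\omega)-y(\omega^n)|.$$

These seminorms are bounded by $2\|\cdot\|$. By uniform continuity they tend to $0$ pointwise, and hence uniformly on compact subsets of $\mathbb E$. Define

$$\varphi_0(y)=\max_{\omega\in\Delta}\Big(y(\omega)-\sum_n\lambda_n\omega_n\Big).$$

By upper semicontinuity the maximum is attained, at a point where the sum is finite.

Choose locally constant functions $v_i$, $i\ge1$, with dense span. For each $i$ only finitely many $\operatorname{osc}_n(v_i)$ are nonzero. After rescaling we may therefore assume that $\|v_i\|\le2^{-i}/64$ and $\operatorname{osc}_n(v_i)\le2^{-i}\lambda_n/8$ for all $n$. The measure $\nu$ of Lemma 3.1 is then carried by a compact set $Q$ on which

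$$\|\zeta\|\le\tfrac1{64},\qquad\operatorname{osc}_n(\zeta)\le\tfrac18\lambda_n\quad\forall n.\tag{2}$$

The function

$$\varphi(y)=\int\big(\varphi_0(y+\zeta)-\varphi_0(\zeta)\big)\,d\nu(\zeta)$$

is G-smooth and satisfies $(a_1)$.

*One scale.* Fix $k\in\mathbb Z$ and write $t=2^{-k}$. For $n\in N_k$, let $m_n(y,\omega)$ be the least of the following finitely many numbers:

- (i) $\frac38t-\operatorname{osc}_n(y)$;
- (ii) $\operatorname{osc}_i(y)-\frac18t$, for $i<n$ with $i\in N_k$;
- (iii) $\operatorname{osc}_i(y)-\frac34\lambda_i$, for $i<n$ with $\lambda_i>t$ and $\omega_i=1$.

Set

$$J_k(y)(\omega)=32\sup_{n\in N_k}\omega_n\,m_n(y,\omega)^+.$$

Each term is locally constant in $\omega$. For fixed $y$, condition (ii) makes all but finitely many terms vanish identically. Thus $J_k(y)\in\mathbb E$. Moreover $0\le J_k\le12t\mathbf 1$, and $J_k$ is 64-Lipschitz. The average

$$\tilde J_k(y)=\int J_k(y+t\zeta)\,d\nu(\zeta)$$

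is G-smooth and has the same bounds. By (2), $\|\tilde J_k(y)-J_k(y)\|\le t$. We claim that

$$\varphi(y+\tilde J_k(y))\ge\varphi(y)+t.\tag{3}$$

Fix $\zeta\in Q$, and let $\omega$ attain the maximum defining $\varphi_0(y+\zeta)$. If $\omega_i=1$, comparison with $\omega^i$ gives $\operatorname{osc}_i(y+\zeta)\ge\lambda_i$. By (2),

$$\omega_i=1\ \Longrightarrow\ \operatorname{osc}_i(y)\ge\tfrac78\lambda_i.\tag{4}$$

Let $n$ be the first element of $N_k$ with $\operatorname{osc}_n(y)\le t/4$. Then $\omega_n=0$ by (4). At $\omega^n$, the numbers in (i) and (ii) are at least $t/8$ by the choice of $n$, and those in (iii) are at least $t/8$ by (4). Hence $J_k(y)(\omega^n)\ge4t$, and $\tilde J_k(y)(\omega^n)\ge3t$.

Passing from $\omega$ to $\omega^n$ increases the penalty sum by $t$ and lowers $y+\zeta$ by at most $3t/8$. Therefore $\varphi_0(y+\zeta+\tilde J_k(y))\ge\varphi_0(y+\zeta)+t$. Integration in $\zeta$ proves (3).

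*All scales.* Define

$$J(y,r)=\sum_{k\in\mathbb Z}\vartheta(k+2+\log_2r)\,\tilde J_k(y).$$

At most two coefficients are nonzero, their indices satisfy $2r<2^{-k}<8r$, and one of them equals $1$. It follows that $J$ is G-smooth with bounded derivative. Since all terms are nonnegative and $\varphi$ is nondecreasing, (3) gives $(a_2)$.

*Weak convergence.* By dominated convergence, $(a_3)$ will follow if we show that, for fixed $y,h,\omega$, one has $J(y+rh,r)(\omega)=0$ for all small $r$.

Suppose not, and let $H$ be the compact set $\{sh:0\le s\le1\}+Q$. For infinitely many $k>0$ there is $h_k\in H$ such that $y_k=y+2^{-k}h_k$ satisfies $J_k(y_k)(\omega)>0$. For these $k$, choose $n(k)\in N_k$ with

$$\omega_{n(k)}=1,\qquad m_{n(k)}(y_k,\omega)>0.$$

The indices $n(k)$ are distinct, so $n(k)\to\infty$ and $\operatorname{osc}_{n(k)}(h_k)\to0$. By (i), $\operatorname{osc}_{n(k)}(y)\le\lambda_{n(k)}/2$ for large $k$. Fix one such index $i=n(k)$.

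For all sufficiently large $l$ in our infinite set we have $i<n(l)$ and $\lambda_i>2^{-l}$. Since $\omega_i=1$, condition (iii) gives $\operatorname{osc}_i(y_l)>\frac34\lambda_i$. Letting $l\to\infty$ contradicts $\operatorname{osc}_i(y)\le\lambda_i/2$. □

### 3.2. A fold with a hidden crease

Adding $J$ to the identity may destroy the surjectivity of the derivative. We restore it with auxiliary variables that move to ever more remote coordinates as the crease is approached. Hiding a perturbation from the Gâteaux derivative in remote coordinates is a known device; compare [7, 10].

**Lemma 3.3.** *There are a Banach space $\mathbb W$ isomorphic to $\mathbb E$ and a Lipschitz, scalarly differentiable mapping $G:\mathbb E\times\mathbb W\to\mathbb E$ such that $G(0,0)=0$, $\varphi\circ G\ge0$, and the operators $\mathrm DG(y,w)$ have uniformly bounded linear right inverses.*

**Proof.** *Auxiliary variables.* Give $\mathbb V=\mathbb E\times\mathbb R$ the maximum norm. Let $\mathbb W$ be the space of sequences $(w_n)_{n\in\mathbb Z}$ in $\mathbb V$ that tend to $0$ as $|n|\to\infty$. Every separable Banach space has an equivalent norm which is Gâteaux differentiable away from the origin [6, Chapter II]. Fix such a norm $|\cdot|$ on $\mathbb W$, with

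$$\sup_n\|w_n\|\le|w|\le M\sup_n\|w_n\|,$$

and a functional $w^*$ of norm one. By the same renorming theorem, there is a Lipschitz G-smooth $\chi:\mathbb V\to[0,1]$ which equals $1$ near $0$ and vanishes outside $\mathrm B(0,1/(2M))$. Put

$$\Lambda=4\,(288\operatorname{Lip}\chi+2M),\qquad\kappa=\frac1{4\Lambda\|\vartheta'\|_\infty}.$$

For $r>0$ define $B(r):\mathbb W\to\mathbb V$ by $B(r)w=\sum_n\vartheta(\kappa\ln r-n)\,w_n$. At most two terms occur, and so

$$\|B(r)\|\le2,\qquad r\|B'(r)\|\le\frac1{2\Lambda},\qquad\lim_{r\downarrow0}B(r)w=0\quad\forall w\in\mathbb W.\tag{5}$$

Placing a vector in a coordinate $n$ with $|\kappa\ln r-n|\le\frac12$ defines a right inverse $I_r$ of $B(r)$, with $\|I_r\|\le M$.

*Definition of $G$.* For $w\ne0$ put

$$r=|w|,\qquad b=(b_1,b_2)=\frac{B(r)w}{r},\qquad\alpha=\frac{\varphi(y+J(y,r))-\varphi(y)+\langle w^*,w\rangle}{r}.$$

Then $\|b\|\le2$, and $1\le\alpha\le193$ by $(a_2)$. Define

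$$z=y+\chi(b)J(y,r)+\Lambda rb_1,\qquad\psi=r\exp\big(\chi(b)\ln\alpha+\Lambda b_2\big).\tag{6}$$

For $w=0$ put $z=y$ and $\psi=0$. In all cases set

$$G(y,w)=z+(\psi-\varphi(z))\mathbf 1.$$

Thus $G(0,0)=0$ and $\varphi\circ G=\psi\ge0$.

On $\{w\ne0\}$ the mappings $b$, $J/r$ and $\ln\alpha$ are bounded and G-smooth, with derivatives bounded by a constant times $1/r$. Hence $z$, $\psi$ and $G$ are G-smooth there, with bounded derivatives. Also $\|z-y\|+\psi\le\text{const}\cdot r$, so $G$ is continuous. A segment either lies in $\{w=0\}$, where $G$ is 2-Lipschitz, or meets this subspace at most once. Consequently $G$ is Lipschitz.

*The derivative at $(y,0)$.* Fix a direction $(h,w)$ with $w\neq0$, and evaluate (6) at $(y+th,tw)$ as $t\downarrow0$. Write $y_t=y+th$ and $J^t=J(y_t,t|w|)$. By (5), $b=B(t|w|)w/|w|\to0$, so eventually $\chi(b)=1$. With remainders measured in norm,

$$z=y_t+J^t+o(t),\qquad\psi=\varphi(y_t+J^t)-\varphi(y_t)+t\langle w^*,w\rangle+o(t).$$

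Since $\varphi$ is Lipschitz, the terms $\varphi(y_t+J^t)$ cancel in $G$, leaving

$$G(y+th,tw)=y_t+J^t+\big(t\langle w^*,w\rangle-\varphi(y_t)\big)\mathbf 1+o(t).$$

By $(a_3)$, the difference quotients converge weakly to

$$\mathrm DG(y,0)(h,w)=h+\big(\langle w^*,w\rangle-\langle\varphi'(y),h\rangle\big)\mathbf 1.$$

This formula is immediate for directions with $w=0$. Fix $\bar w$ with $\langle w^*,\bar w\rangle=1$. Then $v\mapsto(v,\langle\varphi'(y),v\rangle\bar w)$ is a right inverse, bounded independently of $y$.

*Right inverses for $w\ne0$.* The derivative of $(z,\psi)\mapsto z+(\psi-\varphi(z))\mathbf 1$ has the norm-one right inverse $v\mapsto(v,\langle\varphi'(z),v\rangle)$. It therefore suffices to treat the mapping $(y,w)\mapsto(z,\psi)$. Dots will denote directional derivatives.

*Case 1: $\|b\|\le1/(2M)$.* Let $n^*$ be the derivative of $|\cdot|$ at $w$. For $q\in\mathbb V$ put

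$$Tq=I_rq-\langle n^*,I_rq\rangle\,w/r.$$

Then $\|T\|\le2M$ and $\langle n^*,Tq\rangle=0$. In the direction $(0,Tq)$ we have

$$\dot r=0,\qquad\dot J=0,\qquad r\dot\alpha=\langle w^*,Tq\rangle,\qquad r\dot b=q-\langle n^*,I_rq\rangle b.$$

In particular $\|r\dot b-q\|\le\|q\|/2$. Differentiating (6) gives

$$\Big(\dot z,\frac{r\dot\psi}{\psi}\Big)=\Lambda r\dot b+\langle\chi'(b),r\dot b\rangle\Big(\frac Jr,\ln\alpha\Big)+\chi(b)\Big(0,\frac{r\dot\alpha}{\alpha}\Big).$$

The last two terms have total norm at most $(288\operatorname{Lip}\chi+2M)\|q\|=\Lambda\|q\|/4$. So the operator $q\mapsto\Lambda^{-1}(\dot z,r\dot\psi/\psi)$ is within $3/4$ of the identity of $\mathbb V$, and its inverse has norm at most $4$. Since $r/\psi\le e^{2\Lambda}$, this yields a uniformly bounded right inverse.

*Case 2: $\|b\|>1/(2M)$.* Here $\chi(b)$ vanishes near the point. So locally $z=y+\Lambda rb_1$ and $\psi=re^{\Lambda b_2}$, where $r$ and $b$ depend only on $w$. In the direction $(h,0)$ we get $(\dot z,\dot\psi)=(h,0)$. In the direction $(0,w/r)$ we have $\dot r=1$ and $\dot b=B'(r)w/r$, and (5) gives

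$$\|\dot z\|\le2\Lambda+\tfrac12,\qquad\dot\psi=e^{\Lambda b_2}(1+\Lambda r\dot b_2)\ge\tfrac12e^{-2\Lambda}.$$

This triangular system again has a uniformly bounded inverse. □

## 4. Scalarly differentiable constraints without calmness

Put $\mathbb X_0=\mathbb E\times\mathbb W\times\mathbb R$, with the maximum norm. This space is isomorphic to $\mathrm C[0,1]$. Let $\sigma(s)=\exp(-1/s^2)$, with $\sigma(0)=0$, and define

$$g_0(y,w,s)=G(y,w)+\sigma(s)\mathbf 1.$$

By Lemma 3.3, $g_0$ is Lipschitz and scalarly differentiable, and its derivatives have uniformly bounded linear right inverses. Moreover,

$$\max g_0(y,w,s)\ge\varphi(g_0(y,w,s))\ge\sigma(s),\qquad g_0(0,0,s)=\sigma(s)\mathbf 1.\tag{7}$$

### 4.1. The case of inequalities

**Theorem 4.1.** *Let $\mathbb X=\mathrm C[0,1]$, and let $\mathbb Y$ be a Banach space containing an isomorphic copy of $\mathrm C[0,1]$. There are a closed convex cone $C\subset\mathbb Y$, a vector $e\in-\operatorname{int}C$ and a Lipschitz, scalarly differentiable $g:\mathbb X\to\mathbb Y$ with $g(0)=0$, such that the system $g(x)-pe\in C$, $p\in\mathbb R$, has the following properties:*

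- $(a_1)$ *there is a bounded mapping $u:\mathbb X\to\mathbb X$ with $\mathrm Dg(x)u(x)=-e$ for every $x$;*
- $(a_2)$ *$\mathrm c^\uparrow(g,0)\ge\mathrm c(g,0)>0$;*
- $(a_3)$ *$S(p)=\varnothing$ for $p<0$, and $S$ is not calm at $(0,0)$.*

*For $\mathbb Y=\mathrm C[0,1]$ one can take $e=\mathbf 1$ and $C$ the cone of nonpositive functions.*

**Proof.** Identify $\mathbb X$ with $\mathbb X_0$, and let $j:\mathbb E\to\mathbb Y$ be an isomorphic embedding. Extend the functionals $jy\mapsto y(\omega)$ to a bounded family $(y_\omega^*)_{\omega\in\Delta}$ in $\mathbb Y^*$. Put

$$C=\{v:\langle y^*_\omega,v\rangle\le0\ \ \forall\omega\},\qquad e=j\mathbf 1,\qquad g=j\circ g_0.$$

Then $-e\in\operatorname{int}C$, and $jy\in C$ exactly when $y\le0$. Only these two properties of the cone will be used. In $\mathrm C[0,1]$ they also hold for the nonpositive cone, if $\Delta$ is identified with the Cantor set and $j$ is affine interpolation across its gaps.

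Applying the right inverses of $\mathrm Dg_0(x)$ to $-\mathbf 1$ gives $(a_1)$.

Choose $\rho>0$ with $\mathrm B(-e,\rho)\subset C$. A subgradient $y^*$ of $d_C$ at a point outside $C$ has norm one and is nonpositive on $C$. Hence $\langle y^*,e\rangle\ge\rho$, and $\|\mathrm Dg(x)^*y^*\|\ge\rho/\sup\|u\|$ for every $x$. Together with (1), this proves $(a_2)$.

Finally, (7) shows that every $(y,w,s)\in S(p)$ satisfies $\sigma(s)\le p$, and that $(0,0,s)\in S(\sigma(s))$. So $S(p)$ is empty for $p<0$, and $S(0)\subset\{s=0\}$. Calmness would require $|s|\le\ell\sigma(s)$ for all small $s$, which is false. □

### 4.2. The case of equations

**Theorem 4.2.** *Let $\mathbb Y$ be a separable Banach space containing an isomorphic copy of $\mathrm C[0,1]$. There is a Lipschitz, scalarly differentiable mapping $F:\mathbb Y\to\mathbb Y$ such that:*

- $(a_1)$ *every $\mathrm DF(x)$ has a linear right inverse of norm at most $1$, so that $\|\mathrm DF(x)^*y^*\|\ge\|y^*\|$ for all $x$ and $y^*$;*
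- $(a_2)$ *$F(\mathbb Y)$ is nowhere dense;*
- $(a_3)$ *the solution mapping $p\mapsto F^{-1}(p)$ is calm at no point of its graph.*

**Proof.** Define $F_0:c_0(\mathbb X_0)\to c_0(\mathbb E)$ by $F_0((x_n))=(g_0(x_n))$. Since $g_0(0)=0$, this mapping is well defined and Lipschitz. Its difference quotients in a fixed direction are bounded and converge weakly in each coordinate. As $c_0(\mathbb E)^*=\ell_1(\mathbb E^*)$, it follows that $F_0$ is scalarly differentiable, with

$$\mathrm DF_0(x)u=(\mathrm Dg_0(x_n)u_n)_n.$$

Uniformly bounded right inverses are obtained coordinatewise.

By (7), the range of $F_0$ lies in the closed set $\{(y_n):\varphi(y_n)\ge0\ \forall n\}$. This set has empty interior. Indeed $\varphi(y_n)\to0$, so for any $\epsilon>0$ one leaves the set by subtracting $\epsilon\mathbf 1$ from a sufficiently remote coordinate.

Now fix $x\in c_0(\mathbb X_0)$ and $s>0$. Let $x^{(n)}$ be obtained from $x$ by replacing $x_n$ with $(0,0,s)$. As $n\to\infty$,

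$$\|x^{(n)}-x\|\to s,\qquad\|F_0(x^{(n)})-F_0(x)\|\to\sigma(s).$$

Suppose that $F_0(x')=F_0(x)$, and let $s_n'$ be the last component of $x_n'$. By (7), $\sigma(s_n')\le\varphi(g_0(x_n))$. The right side tends to $0$ and does not depend on $x'$. Hence $s_n'\to0$ uniformly in $x'$, and

$$\liminf_{n\to\infty}\operatorname{dist}\big(x^{(n)},F_0^{-1}(F_0(x))\big)\ge s.$$

Calmness at $(F_0(x),x)$ would again give $s\le\ell\sigma(s)$ for all small $s>0$.

The domain and the target of $F_0$ are both isomorphic to $\mathrm C[0,1]$. By Pełczyński's theorem [13], a separable Banach space containing a copy of $\mathrm C[0,1]$ contains a complemented copy. Transfer $F_0$ to such a copy and take its direct sum with the identity on a complement. All the properties just proved are preserved. Multiplying by a large constant gives the normalization in $(a_1)$. □

**Corollary 4.3.** *For a compact metric space $K$ the following are equivalent:*

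- $(a_1)$ *for every Banach space $\mathbb X$, every Lipschitz, scalarly differentiable $F:\mathbb X\to\mathrm C(K)$ with $\inf_x\inf_{\|y^*\|=1}\|\mathrm DF(x)^*y^*\|>0$ is open;*
- $(a_2)$ *$K$ is countable.*

**Proof.** If $K$ is uncountable, $\mathrm C(K)$ is isomorphic to $\mathrm C[0,1]$ by Milutin's theorem [1, Chapter 4], and Theorem 4.2 applies.

For the converse we use the known smooth norm argument; compare [11] and [15, Lemma 3.14]. If $K$ is countable, $\mathrm C(K)$ has separable dual, and hence an equivalent Fréchet differentiable norm [6, Chapter II]. In this norm, $\|F(\cdot)-y\|$ has a Gâteaux derivative of the form $\mathrm DF(x)^*y^*$, with $\|y^*\|=1$, wherever $F(x)\neq y$. Its slope at such points is thus bounded away from zero. Ekeland's principle now gives openness as in Corollary 2.5. □

**Remark 4.4.** $(r_1)$ The last argument only needs the norm to be weak Hadamard differentiable, that is, differentiable uniformly on weakly compact sets of directions. The space $L_1[0,1]$ has such an equivalent norm [4], and so does its subspace $\ell_1$. Thus the failure in Theorem 4.2 is not a general feature of non-Asplund spaces.

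$(r_2)$ Up to constants, Theorems 4.1 and 4.2 are unaffected by equivalent renormings. Every separable Banach space has a locally uniformly convex renorming [6, Chapter II]. The examples therefore occur within the class of locally uniformly convex spaces singled out in [15]. Since $\sigma$ is flat at $0$, they also exclude Hölder calmness of every positive order.

$(r_3)$ We do not know whether Corollary 2.5 holds when the scalarizations are only Fréchet differentiable, or whether the derivatives in Theorem 4.2 can be made invertible. We have also not characterized all range spaces for which the conclusion of Corollary 4.3$(a_1)$ holds.
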